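# Collapse at a Distance: Gradient Noise Can Stabilize a Direction That Carries No Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient noise can attract stochastic gradient descent (SGD) to a saddle point at which a neuron vanishes. This *stochastic collapse* is usually explained as noise overcoming negative curvature. We ask whether the noise must be present in the direction where the curvature is negative, and show that it need not be. We construct saddles of index one with a descent line along which all per-sample gradients coincide, and we prove that SGD with arbitrarily small steps collapses onto them. No penalty on the gradient covariance can turn such a point into a local minimum. The rate of attraction can also be prescribed, to any accuracy, at any finite set of noise levels. For example, a neuron can collapse at exactly the prime batch sizes up to a given bound. The mechanism is that strong noise suppresses long excursions through other coordinates, and the surviving excursions supply negative feedback. Neither effect occurs when the noise is diagonal and the coordinates interact with consistent signs.

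## 1 Introduction

Chen, Kunin, Yamamura and Ganguli [1] showed that gradient noise attracts SGD to invariant sets that represent simpler subnetworks. In one dimension their criterion is sharp, and it suggests two principles: collapse occurs when noise outweighs negative curvature, and more noise gives more collapse. In higher dimensions they give a sufficient condition that compares curvature and noise in every normal direction. They leave necessary conditions open.

We ask about the weakest form that such a necessary condition could take. **If SGD collapses onto a saddle, must every descent direction carry some gradient noise?**

There is good reason to expect so. The standard implicit regularizer of SGD is proportional to the gradient variance, so it cannot lift a direction along which that variance vanishes. Moreover, the classical way to stabilize a system by noise uses random rotations, whereas the noise matrices of SGD are Hessians and hence symmetric. Nevertheless, the answer is no. We make four contributions:

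1. We identify a sign condition under which both principles hold in every dimension (Sec. 3).
2. We show that without it, a saddle of index one with a noise-free descent direction can have arbitrary rates of attraction at finitely many noise levels (Sec. 4).
3. We trace this to a cutoff that noise imposes on a signed sum over paths (Sec. 4).
4. We transfer the result to discrete, nonlinear SGD on a single neuron, which collapses at a prescribed set of batch sizes (Sec. 5).

## 2 Related Work

**Attraction to saddles.** Ziyin et al. [2] showed that SGD can converge to a local maximum. Ziyin et al. [3] and Chemnitz and Engel [4] relate stability at a fixed point to a Lyapunov exponent. Ramachandran and Sra [5] use a sufficient condition that, like the one in [1], must hold in each direction. They also observe that isotropic noise alone fails to trap in high codimension. Non-monotone effects of noise and batch size appear in the experiments of [1]. We determine what constraint a noise-free descent direction places on the exponent, and what constraints link different noise levels. In both cases there are none.

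**Implicit regularizers.** Backward error analysis [6, 7] produces a modified loss that penalizes gradient norms, and this loss is used to predict what SGD selects [8]. Damian et al. [9] give an example in which SGD cycles, so that no fixed potential describes it. Our obstruction is different: SGD converges, but its limit is not a local minimum of the loss plus any penalty on the gradient covariance.

**Stabilization by noise and disordered systems.** Arnold, Crauel and Wihstutz [10] stabilize any linear system of negative trace using skew-symmetric noise. Our drift is symmetric and our noise matrices are diagonal. The cutoff we use is the freezing transition of Derrida's random energy model [11, 12]. Path sums with weights that are not positive were studied by Derrida, Evans and Speer [13]. Proposition 3.1 uses standard Jensen arguments for directed polymers [14], and our lower bound uses the subharmonicity method of Herman [15] and Craig and Simon [16]. To our knowledge, using freezing to obtain negative feedback in a symmetric system is new.

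## 3 Curvature Competes with Noise When Signs Agree

Suppose that every per-sample gradient vanishes at $w=0$, so that $\{0\}$ is an invariant set. Let $\mathcal L$ be the train loss and $\Sigma(w)$ the covariance of the per-sample gradients. Batches of size $\beta$ are drawn with replacement, and $\eta$ is the learning rate.

**Definition 3.1 (Stochastic Attractivity [1]).** The origin is *stochastically attractive* if, for each $\rho>0$, the probability that $\sup_t|w_t|\ge\rho$ tends to zero as $w_0\to0$.

Linearizing the stochastic gradient flow (SGF) of [1] at the origin gives the Itô equation

$$
dw_t=Aw_t\,dt+\sqrt\tau\sum_{k=1}^m B_kw_t\,dW_{k,t},\qquad \tau=\eta/\beta. \tag{1}
$$

Here $A=-\nabla^2\mathcal L(0)$, and the $B_k$ are rescaled, centered per-sample Hessians, so that $\Sigma(w)=\sum_kB_kww^\top B_k$ to leading order. Every tuple of symmetric matrices arises in this way, from the $2m$ per-sample Hessians $-A\pm\sqrt m\,B_k$.

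Let $\Phi_t$ be the solution matrix of (1), and let

$$
\lambda(\tau)=\lim_{t\to\infty}t^{-1}\,\mathbb E\log\|\Phi_t\|
$$

be its top Lyapunov exponent. The origin is stochastically attractive for (1) when $\lambda<0$, and is not when $\lambda>0$.

Call the system *unfrustrated* if, in some orthonormal basis, every $B_k$ is diagonal and the off-diagonal entries of $A$ are nonnegative. This covers the one-dimensional case, the scalar neuron and the decoupled teacher-student modes of [1].

**Proposition 3.1 (Competition Without Frustration).** *For an unfrustrated system, $\lambda(\tau)$ is nonincreasing, and every unit vector $e$ satisfies*

$$
\lambda(\tau)\ \ge\ e^\top Ae-\frac\tau2\sum_k|B_ke|^2. \tag{2}
$$

The proof is in App. A. The right side of (2) is minus the curvature along $e$ of the modified loss $\mathcal L+\frac\tau4\operatorname{Tr}\Sigma$. Thus an unfrustrated system collapses at a positive rate only onto a local minimum of this loss. In one dimension, (2) is an equality and recovers the criterion of [1].

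## 4 Gradient Noise Can Stabilize a Noise-Free Direction

Both conclusions of Proposition 3.1 fail once the sign condition is removed, even if the noise remains diagonal.

**Theorem 4.1 (Collapse at a Distance).** *Let $\kappa,\epsilon>0$, let $\tau_1,\dots,\tau_N>0$ be distinct, and let $\lambda_1,\dots,\lambda_N$ be any real numbers. In some finite dimension there are a symmetric matrix $A$, diagonal matrices $B_k$ and a coordinate vector $e$ such that:*

1. *$e^\top Ae=\kappa$, and the quadratic form of $A$ is negative definite on $e^\perp$;*
2. *$B_ke=0$ for every $k$;*
3. *$|\lambda(\tau_l)-\lambda_l|<\epsilon$ for every $l$.*

The loss is therefore strictly convex on the span of all the noisy coordinates. Its one concave coordinate has no noise, yet the saddle can attract as quickly as we like. One cannot also require $e$ to be an eigenvector of $A$, since $\exp(\kappa t)\,e$ would then solve (1).

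**Noise as a cutoff.** Consider the average of $n$ independent geometric Brownian motions,

$$
\frac1n\sum_{i=1}^n\exp\!\Big(\nu\sqrt\tau\,W_{i,t}-\tfrac12\nu^2\tau t\Big),\qquad \nu=\sqrt{2\log n}.
$$

Its mean is always one. As $n\to\infty$, however, it converges in probability to one for $t<1/\tau$ and to zero for $t>1/\tau$. A large noisy population thus transmits a signal for a fixed time and then drops it. We use several such cutoffs at once.

**Reservoirs.** A symmetric matrix $Q$, indexed by a finite set $V$ of *types*, defines a signed measure $\mu_Q$ on piecewise constant paths $\gamma:[0,t]\to V$. A path through the types $s_0,\dots,s_k$, with consecutive types distinct and jump times $t_1<\dots<t_k$, has weight

$$
\exp\Big(\int_0^tQ_{\gamma_u\gamma_u}\,du\Big)\prod_{j=1}^kQ_{s_{j-1}s_j}\;dt_1\cdots dt_k .
$$

This measure has finite total variation. The paths from $s$ to $s'$ have total mass $\exp(tQ)_{ss'}$.

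**Definition 4.1 (Reservoir).** A *reservoir* consists of such a matrix $Q$, a vector $c\in\mathbb R^V$, and functions $b_1,\dots,b_R:V\to[0,\infty)$. The $r$-th *load* of a path is $\int b_r(\gamma_u)^2du$. A path is *admissible* for the budget $T$ if all its loads are less than $T$. The *kernel* and the *feedback* of the reservoir are

$$
K_T(t)=\int_{\text{admissible paths of duration }t}c_{\gamma_0}c_{\gamma_t}\,d\mu_Q,\qquad G(T)=\int_0^\infty K_T(t)\,dt .
$$

The reservoir is *proper* if $Q$ is negative definite and $\sum_rb_r(s)^2>0$ for every type $s$. In that case $K_T$ has bounded support.

We attach $n^R$ copies of the reservoir to one coordinate $e$. The new coordinates are the pairs $(s,\mathbf i)\in V\times[n]^R$. With $\mathbf u=n^{-R/2}\mathbf 1$ and a coupling constant $z$, set

$$
A(z)=\begin{pmatrix}\kappa&z\,(c\otimes\mathbf u)^\top\\ z\,c\otimes\mathbf u&Q\otimes I\end{pmatrix},\qquad
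B_{r,i}=\operatorname{diag}\Big(0,\ \big(\nu\, b_r(s)\mathbf 1\{i_r=i\}\big)_{s,\mathbf i}\Big), \tag{3}
$$

where $r\in[R]$, $i\in[n]$ and $\nu=\sqrt{2\log n}$. For large $n$, the noise removes the excursions from $e$ that are inadmissible for the budget $1/\tau$.

To *speed up* a reservoir, replace $(Q,c,b_r)$ by $(MQ,\sqrt M c,\sqrt M b_r)$ for a large $M$. This changes $K_T(t)$ to $MK_T(Mt)$ and preserves $G$. The next result shows that a fast reservoir acts on $e$ like an extra drift $z^2G(1/\tau)$, at least as an upper bound. We allow complex $z$ because this will yield the matching lower bound.

**Proposition 4.1 (Effective Drift).** *Fix a proper reservoir, $\kappa$, finitely many noise levels $\tau$, and $\epsilon_1>0$. After speeding up the reservoir, there are $n$, $t$ and a norm such that the system (3) satisfies*

$$
\mathbb E\|\Phi_tv\|^{1/2}\le\tfrac12\exp\Big(\tfrac t2\big[\kappa+G(1/\tau)\operatorname{Re}z^2+\epsilon_1\big]\Big)\|v\|^{1/2} \tag{4}
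$$

*for each of these noise levels, all complex vectors $v$ and all complex $|z|\le2$.*

Without the cutoff, the feedback would be $c^\top(-Q)^{-1}c\ge0$, which can only help $e$ escape. With the cutoff it can be negative.

**An illustrative example.** Take two types, $c=(1,1)$ and $Q=\begin{pmatrix}a&h\\h&a\end{pmatrix}$. Let the two loads be the times spent in the two types. Sorting paths by their number of jumps gives, for fixed $T$, $a>0$ and $|h|\le1$,

$$
G(T)=2\,\frac{\exp(aT)-1}{a}+2h\Big(\frac{\exp(aT)-1}{a}\Big)^2+O\big(h^2\exp(2aT)\big).
$$

For $h=-a^{-3}$ and large $a$, the negative middle term dominates. A path that changes sign once can spend both budgets, so it grows for twice as long as a path that never jumps.

This example uses the growth rate $a>0$, so it is not proper. In App. B we obtain the growth from the cutoff itself, which gives the following.

**Proposition 4.2 (Arbitrary Feedback).** *For distinct budgets $T_1,\dots,T_N>0$, every vector in $\mathbb R^N$ equals $(G(T_1),\dots,G(T_N))$ for some proper reservoir.*

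We prove Proposition 4.1 and deduce Theorem 4.1 in App. C.

## 5 Collapse of a Single Neuron at Prescribed Batch Sizes

We now turn to SGD itself. Consider the multivariate form of the quartic loss of [1],

$$
\ell(w;X)=\tfrac14\big(w^\top Xw-1\big)^2, \tag{5}
$$

whose inputs $X$ are symmetric matrices. The origin is the invariant set of the reflection $w\mapsto-w$.

**Theorem 5.1 (Prescribed Batch Sizes).** *Let $S\subseteq[N]$. There are $d,m,C$ such that, for every sufficiently small $\eta$, some dataset of $2m$ symmetric $d\times d$ matrices of norm at most $C$ has the following properties.*

1. *For a coordinate vector $e$, we have $\mathcal L(xe)=\frac14(\eta x^2-1)^2$, and $\nabla^2\mathcal L(0)$ is positive definite on $e^\perp$.*
2. *At every point of the line $\mathbb Re$, all per-sample gradients are equal.*
3. *For each $\beta\le N$, the origin is stochastically attractive for SGD with learning rate $\eta$ and batch size $\beta$ if and only if $\beta\in S$.*

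Near the origin, each step changes $w$ by a relative amount $O(\eta)$, so large steps play no role. The mean Hessian has order $\eta$. This is also the scale on which noise competes with signal in the single-neuron theorem of [1].

**Covariance penalties cannot explain this collapse.** By property 2, $\Sigma=0$ on the whole line $\mathbb Re$. For any function $\mathcal P$, the modified loss $\mathcal L+\mathcal P(\Sigma)$ therefore has a strict local *maximum* at the origin along this line. Adding the term $\frac\eta4|\nabla\mathcal L|^2$ of [6, 7] does not help, because it contributes only $O(\eta^3)$ to a curvature of $-\eta$.

**Sign invariant sets.** The same holds for a convolutional neuron $f(X)=v^\top\sigma(Xu)$, where the rows of $X$ are patches, $u$ is the filter and $v$ holds the outgoing weights.

**Corollary 5.1 (Vanishing Neuron).** *Let $\sigma$ be smooth, with $\sigma(0)=0$ and $\sigma'(0)=1$, and let $S\subseteq[N]$. For every sufficiently small $\eta$, there are a dataset and a weight decay of order $\eta$ with the following properties. The origin is a saddle of index one of the regularized square loss. It has a line of negative curvature on which the gradient noise vanishes. For $\beta\le N$, it is stochastically attractive exactly when $\beta\in S$.*

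Both results are proved in App. D.

## 6 Conclusion

Without frustration, stochastic collapse requires noise in every descent direction and strengthens as the noise grows. In general it obeys neither rule. Noise in convex coordinates can cut off the paths that feed back into a noise-free concave coordinate, and the remaining feedback can have any sign and size. A necessary condition for collapse therefore cannot simply compare curvature and noise one direction at a time.

**Limitations and future directions.** The datasets are designed, and we do not claim that the effect is common in practice. Our proof gives no useful bound on the dimension, and the smallest dimension in which (2) fails is open. The noise away from $e$ is strong in our examples. We do not know whether the global bound $\lambda(\tau)\ge\lambda_{\max}(A)-C\tau\|\sum_kB_k^2\|$ holds with an absolute constant $C$.

## A Path Expansion and Proof of Proposition 3.1

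Suppose the $B_k$ are diagonal, with entries $B_k(s)$. Solve the diagonal part of (1) explicitly and iterate variation of constants in the off-diagonal part of $A$. This gives

$$
(\Phi_t)_{s's}=\int_{\gamma:s\to s'}\prod_k\exp\Big(\sqrt\tau\int_0^tB_k(\gamma_u)\,dW_{k,u}-\frac\tau2\int_0^tB_k(\gamma_u)^2du\Big)\,d\mu_A(\gamma). \tag{6}
$$

Each stochastic integral is a finite sum of Brownian increments. The integrand is positive with mean one, so the expansion converges absolutely in $L^1$. It also holds for complex symmetric $A$.

*Proof of Proposition 3.1.* In the unfrustrated case $\Phi_t$ has nonnegative entries. Their sum $Z_t^\tau$ is then a norm of $\Phi_t$, so $t^{-1}\mathbb E\log Z_t^\tau\to\lambda(\tau)$.

Put $A_\tau=A-\frac\tau2\sum_kB_k^2$. By (6), $Z_t^\tau$ is the integral of the exponential of a centered Gaussian variable against the positive measure $\mu_{A_\tau}$. Jensen's inequality gives

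$$
\mathbb E\log Z_t^\tau\ge\log\big(\mathbf 1^\top\exp(tA_\tau)\mathbf 1\big)\ge\log\operatorname{Tr}\exp(tA_\tau)\ge t\,\lambda_{\max}(A_\tau),
$$

which proves (2).

For $\tau'>\tau$, write the driving noise as $\sqrt\tau\,W+\sqrt{\tau'-\tau}\,W'$ with $W'$ independent of $W$. Then (6) gives $\mathbb E[Z_t^{\tau'}\mid W]=Z_t^\tau$. Conditional Jensen yields $\lambda(\tau')\le\lambda(\tau)$. ∎

## B Proof of Proposition 4.2

**Sums and products.** The direct sum of two reservoirs, with each $b_r$ extended by zero, has the sum of their kernels. Scaling $c$ multiplies the kernel by any nonnegative number. Hence the vectors $(G(T_l))_l$ of proper reservoirs form a convex cone.

The *product* of two reservoirs has matrix $Q\otimes I+I\otimes Q'$ and vector $c\otimes c'$, and it keeps the loads of both factors as separate loads. Its path measure is the product of the two path measures. A pair of paths is admissible exactly when both paths are. Its kernel is therefore $K_T(t)K'_T(t)$.

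Suppose the cone is not all of $\mathbb R^N$. Then some $\alpha\ne0$ satisfies

$$
\sum_l\alpha_lG(T_l)\ge0\quad\text{for every proper reservoir.} \tag{7}
$$

Let $T_*$ be the largest $T_l$ with $\alpha_l\ne0$. We construct proper reservoirs for which $G(T_*)$ has either sign and dominates the feedback at every smaller $T_l$. Below, $T$ ranges over the budgets $T_l\le T_*$.

**Choosing the sign.** Take two types, $c=(1,1)$ and

$$
Q=\begin{pmatrix}-1&\pm\epsilon_0\\\pm\epsilon_0&-1\end{pmatrix},\qquad 0<\epsilon_0<1 .
$$

Let the loads be the occupation times $t_1,t_2$ of the two types. This reservoir is proper. Its kernel $K_T^\pm$ is bounded and vanishes for $t\ge2T$.

For $T<t<2T$, an admissible path visits both types. Such paths have density $\exp(-t_1-t_2)(\pm2\epsilon_0+O(\epsilon_0^2))$ in $(t_1,t_2)$, uniformly on $[0,T_*]^2$. Indeed, each of the two type sequences with $k\ge1$ jumps contributes $(\pm\epsilon_0)^kt_1^it_2^j/(i!\,j!)$ inside the bracket, for some $i+j=k-1$. Fix $\epsilon_0$ small enough that $\pm K^\pm_{T_*}>0$ on $(T_*,2T_*)$.

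**Amplifying without positive eigenvalues.** Take three types, $h=2/T_*$ and a small $\delta>0$. Set

$$
q=(1,1,-1-\delta),\qquad Q=-\delta h\,qq^\top,\qquad c=\frac{(\delta,1,1)}{\sqrt{2+\delta^2}},\qquad b^2=(1,\tfrac12,0).
$$

Then $Q$ is negative semidefinite and $Qc=0$. All paths together, weighted by $c_{\gamma_0}c_{\gamma_t}$, have mass $c^\top\exp(tQ)c=1$. The kernel $g_T(t)$ is therefore one minus the mass of the inadmissible paths. In particular, $g_T(t)=1$ for $t<T$.

Let $T<t<2T$ and $\Delta=t-T$. In terms of occupation times, a path is inadmissible exactly when $t_2/2+t_3\le\Delta$. Since $2\Delta<t$, such a path must visit type 1. All entries of $Q$ are $O(\delta)$, with $Q_{12}=-\delta h$ and $Q_{13}=\delta h+O(\delta^2)$. Up to a total error $O(\delta^3)$, the inadmissible paths contribute $\delta^2/2$ times the following amounts:

| Type sequence | Contribution |
|---|---|
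| $1$ | $1$ |
| $12$ and $21$ | $-4h\Delta$ |
| $13$ and $31$ | $2h\Delta$ |
| $212$ | $2h^2\Delta^2$ |
| $213$ and $312$ | $-2h^2\Delta^2$ |
| $313$ | $h^2\Delta^2/2$ |

Every other sequence through type 1 has either at least three jumps, or two jumps and an endpoint of type 1. These are included in the error. The table sums to $1-2h\Delta+h^2\Delta^2/2$. Thus, uniformly for $T<t<2T$,

$$
g_T(t)=1+\frac{\delta^2}2\,\psi\big(h(t-T)\big)+O(\delta^3),\qquad\psi(x)=1-\tfrac12(x-2)^2 .
$$

For $T=T_*$, the value of $\psi$ tends to $1$ as $t\uparrow2T_*$. For $T<T_*$, it is at most $\psi(2T/T_*)<1$. We can therefore fix $\delta$ and numbers $1\le\rho_1<\rho_2$ such that:

- $g_T>0$ on $(0,2T)$ for every $T$ under consideration;
- $g_T\le\rho_1$ on $(0,2T)$ when $T<T_*$;
- $g_{T_*}\ge\rho_2$ on a subinterval of $(T_*,2T_*)$.

**Conclusion.** Take the product of the sign reservoir with $J$ copies of the amplifier. This product is proper, and its kernel is $K_T^\pm g_T^J$. Hence

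$$
\pm G(T_*)\ge c_0\rho_2^J-O(1),\qquad G(T)=O(\rho_1^J)\quad\text{for }T<T_*,
$$

for some $c_0>0$. For large $J$, one of the two signs contradicts (7). ∎

## C The Lyapunov Exponent of the Coupled System

### C.1 Proof of Proposition 4.1

Write $T=1/\tau$ and $\zeta=\kappa+z^2G(T)$. All estimates are uniform over the given noise levels and $|z|\le2$. Since the reservoir is proper, there is an $L$ such that every path longer than $L$ has a load greater than $T$. Speeding up makes $L$ arbitrarily small and preserves $\int|K_T|$.

**Step 1: the admissible paths.** Let

$$
\bar A=\begin{pmatrix}\kappa&zc^\top\\zc&Q\end{pmatrix},
$$

indexed by $\{e\}\cup V$. An *excursion* of a path is a maximal time interval spent in $V$. Let $F(t)$ be the $\mu_{\bar A}$-mass of the paths from $e$ to $e$ whose excursions are all admissible. Decomposing at the last excursion gives

$$
F'(t)=\kappa F(t)+z^2\int_0^{t\wedge L}K_T(u)F(t-u)\,du,\qquad F(0)=1 .
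$$

Put $M_1=|\kappa|+4\max_T\int|K_T|$. Then $|\zeta|\le M_1$, and $|F'(t)|$ is at most $M_1$ times the maximum of $|F|$ over the preceding interval of length $L$. For $t\ge2L$ it follows that

$$
|F'(t)-\zeta F(t)|=\Big|z^2\int_0^LK_T(u)\big(F(t-u)-F(t)\big)du\Big|\le LM_1^2\max_{[t-2L,t]}|F| .
$$

So $y(t)=\exp(-\zeta t)F(t)$ satisfies $|y'(t)|\le LM_1^2\exp(2LM_1)\max_{[0,t]}|y|$. Fix the speed so that this coefficient is at most $\epsilon_1/2$. Gronwall's inequality gives

$$
|F(t)|\le C\exp\big((\operatorname{Re}\zeta+\epsilon_1/2)t\big). \tag{8}
$$

**Step 2: the random factors.** Use the coordinates $Y_e=w_e$ and $Y_{s,\mathbf i}=n^{-R/2}w_{s,\mathbf i}$, and let $\|w\|=\|Y\|_1$. In these coordinates, a jump from $e$ to $(s,\mathbf i)$ has weight $zc_sn^{-R}$, and the reverse jump has weight $zc_s$. The index $\mathbf i$ is constant during an excursion.

Formula (6) thus becomes an integral against $\mu_{\bar A}$, which does not depend on $n$. An excursion with index $\mathbf i$ and loads $E_r$ carries the factor $\prod_r\xi_{r,i_r}$, where

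$$
\xi_{r,i}=\exp\Big(\nu\sqrt\tau\int b_r(\gamma_u)\,dW_{r,i,u}-\tfrac12\nu^2\tau E_r\Big)
$$

and the integral runs over that excursion. Each departure from $e$ chooses $\mathbf i$ with uniform weights. An excursion in progress at time zero has the weights $Y_{s,\mathbf i}(0)$ instead. A complete excursion therefore contributes $\prod_r\bar\xi_r$, where $\bar\xi_r=n^{-1}\sum_i\xi_{r,i}$.

For a fixed path, factors belonging to different excursions or different values of $r$ are independent. All are positive with mean one. Consequently,

$$
\mathbb E\|\Phi_tv\|\le\exp(Ct)\|v\|,\quad\text{with }C\text{ independent of }n. \tag{9}
$$

**Step 3: the cutoff.** Fix $t>2L$ and one excursion of a fixed path, and let $n\to\infty$.

Suppose first that $E_r<T$. Choose $p\in(1,2]$ with $p\tau E_r<1$. For independent centered variables, $\mathbb E|\sum Z_i|^p\le2\sum\mathbb E|Z_i|^p$ by [17]. Since $\mathbb E\xi_{r,i}^p=n^{p(p-1)\tau E_r}$, we obtain

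$$
\mathbb E|\bar\xi_r-1|^p\le Cn^{(p-1)(p\tau E_r-1)}\to0. \tag{10}
$$

For loads above $T$ we need one good event that serves all paths. Let

$$
\mathcal B=\Big\{\phi:\ \phi(0)=0,\ \int_0^t\phi'^2\le1\Big\}.
$$

Schilder's theorem [18, Thm. 5.2.3] bounds the probability that $W/\nu$ lies in a closed set by $n^{-\inf\int\phi'^2+o(1)}$, with the infimum taken over that set. A function at uniform distance at least $\delta$ from $\mathcal B$ has $\int\phi'^2\ge(1+\delta/\sqrt t)^2>1$. Take a union bound over the $Rn$ Brownian motions and let $\delta_n\to0$ slowly. The event $\Omega_n$ that every $W_{r,i}/\nu$ is within $\delta_n$ of $\mathcal B$ then has probability tending to one.

The function $b_r(\gamma_u)$ is a step function. On $\Omega_n$, Cauchy–Schwarz therefore gives

$$
\int b_r(\gamma_u)\,dW_{r,i,u}\le\nu\big(\sqrt{E_r}+C_\gamma\delta_n\big). \tag{11}
$$

Under the probability measure with density $\xi_{r,i}$, the left side is Gaussian with mean $\nu\sqrt\tau E_r$ and variance $E_r$. If $E_r>T$, then $\sqrt\tau E_r>\sqrt{E_r}$, and hence

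$$
\mathbb E\big[\xi_{r,i}\mathbf 1\{(11)\text{ holds}\}\big]\to0, \tag{12}
$$

at a rate independent of $i$.

**Step 4: summing over paths.** Almost every path either has only admissible excursions or has an excursion with a load strictly above $T$. Indeed, an excursion covering $[0,t]$ is of the second kind because $t>L$. For any other excursion, the sojourn times have a joint density, so a load equals $T$ only on a null set.

For a path of the second kind, bound $\mathbf 1_{\Omega_n}$ by the indicator in (12), separately for each choice of indices. The remaining factors are independent of it and have mean one. By dominated convergence against $|\mu_{\bar A}|$, these paths contribute $o(1)\|v\|$ to $\mathbb E[\mathbf 1_{\Omega_n}\|\Phi_tv\|]$, uniformly in $v$.

For a path of the first kind, replace the factors of all complete excursions by one. By (10), independence and dominated convergence, the total error is again $o(1)\|v\|$ in $L^1$. Such a path first visits $e$ at a time $t'\le L$ and last visits $e$ at a time $t''\ge t-L$. Integrating over the part between these times gives exactly $F(t''-t')$. The two end pieces have mean-one factors, and their total variation is bounded independently of $t$ and $n$. By (8),

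$$
\mathbb E\big[\mathbf 1_{\Omega_n}\|\Phi_tv\|\big]\le\Big(C_1\exp\big((\operatorname{Re}\zeta+\epsilon_1/2)t\big)+o(1)\Big)\|v\|,
$$

where $C_1$ does not depend on $t$ or $n$. Finally, Cauchy–Schwarz gives

$$
\mathbb E\|\Phi_tv\|^{1/2}\le\big(\mathbb E[\mathbf 1_{\Omega_n}\|\Phi_tv\|]\big)^{1/2}+\big(\mathbb P(\Omega_n^c)\,\mathbb E\|\Phi_tv\|\big)^{1/2}.
$$

The last term is $o(1)\|v\|^{1/2}$ by (9). Choose $t>2L$ with $16C_1\le\exp(\epsilon_1t/2)$, and then choose $n$ large. This proves (4). ∎

### C.2 Proof of Theorem 4.1

Rare cancellations could make the exponent much smaller than the upper bound that (4) provides. The following lemma rules this out for most couplings.

**Lemma C.1.** *There is an absolute constant $C_0$ such that every subharmonic function $\varphi\le0$ on $\{|z|<2\}$ satisfies $\int_{1/2}^1|\varphi(x)|\,dx\le C_0|\varphi(0)|$.*

*Proof.* We may assume $\varphi(0)>-\infty$. By the Riesz decomposition, $-\varphi$ is a nonnegative harmonic function plus a positive mixture of Green functions $\mathcal G(\cdot,a)$ of the disc. Harnack's inequality handles the harmonic part and the Green functions with $|a|\ge3/2$. For $|a|<3/2$, we have $\mathcal G(0,a)\ge\log(4/3)$, while $\mathcal G(x,a)\le\log(4/|x-a|)$ has a uniformly bounded integral over $[1/2,1]$. ∎

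*Proof of Theorem 4.1.* By Proposition 4.2, choose a proper reservoir with

$$
G_l:=G(1/\tau_l)=\lambda_l-\kappa .
$$

Choose $\rho\in(0,\frac12)$ with $2\rho\max_l|G_l|<\epsilon/2$. Then choose $\epsilon_1$ with $\epsilon_1(1+2C_0N/\rho)<\epsilon/2$, and apply Proposition 4.1.

Let $\Lambda_l(z)$ be the exponent of (3) at noise level $\tau_l$. Iterating (4) over independent time intervals and applying Jensen's inequality gives the first bound below. The second holds because $e$ decouples when $z=0$:

$$
\Lambda_l(z)\le\kappa+G_l\operatorname{Re}z^2+\epsilon_1,\qquad\Lambda_l(0)\ge\kappa-\epsilon_1. \tag{13}
$$

By (6), $\Phi_t$ is entire in $z$, with an integrable bound on compact sets. Thus $t^{-1}\mathbb E\log\|\Phi_t\|$ is subharmonic in $z$. Along $t=2^j$ it decreases to $\Lambda_l$, by submultiplicativity, so $\Lambda_l$ is subharmonic too. The function

$$
\varphi_l(z)=\Lambda_l(z)-\kappa-G_l\operatorname{Re}z^2-\epsilon_1
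$$

is therefore subharmonic and nonpositive, with $|\varphi_l(0)|\le2\epsilon_1$.

By Lemma C.1, some real $z\in[1-\rho,1]$ satisfies $\sum_l|\varphi_l(z)|\le2C_0N\epsilon_1/\rho$. For this $z$ and every $l$,

$$
|\Lambda_l(z)-\lambda_l|\le|G_l|(1-z^2)+\epsilon_1+|\varphi_l(z)|<\epsilon .
$$

The matrix $A(z)$ is real and symmetric. Properties 1 and 2 follow from (3), since $Q$ is negative definite. ∎

## D From SGF to SGD

### D.1 Linearization

We record a form of the linearization principle (compare [3, 4]) that needs no irreducibility assumption.

**Lemma D.1.** *Iterate maps drawn independently from a fixed law on a finite set. Suppose each map has the form $w\mapsto Mw+O(|w|^2)$, with $M$ symmetric and invertible. Let $\lambda$ be the top exponent of the linear parts. The origin is stochastically attractive if $\lambda<0$, and is not if $\lambda>0$.*

*Proof.* Let $P$ be the product of $k$ linear parts. A prime denotes the state after $k$ steps.

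If $\lambda<0$, choose $k$ with $\mathbb E\log\|P\|<0$, and then $s\in(0,1]$ with $\mathbb E\|P\|^s<1$. In a small ball, $\mathbb E|w'|^s\le|w|^s$. The maximal inequality for the stopped supermartingale gives attractivity, since intermediate steps change $|w|$ by a bounded factor.

Now let $\lambda>0$. By symmetry of the matrices, the space is an orthogonal sum of irreducible invariant subspaces. On each of these, $k^{-1}\mathbb E\log|Pv|$ converges to the top exponent of that subspace, uniformly over unit vectors $v$ (Furstenberg's law of large numbers [20, Ch. 4]).

Write $w=(p,q)$, where $p$ collects the subspaces of exponent $\lambda$, and let $P_q$ be the restriction of $P$ to the rest. For large $k$ and every unit vector $v$ in the $p$-space,

$$
\mathbb E\log|Pv|\ge2,\qquad\mathbb E\log\big(\|P_q\|/|Pv|\big)\le-2 .
$$

If the $q$-space is trivial, omit everything involving it. Both logarithms are uniformly bounded. Hence, for small $s$ and $\rho$, on the region $\{|q|\le|p|,\ 0<|p|\le\rho\}$ we have

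$$
\mathbb E\log|p'|\ge\log|p|+1,\qquad\mathbb E\big(|q'|/|p'|\big)^s\le\big(|q|/|p|\big)^s+C|p|^s,
$$

with $s$ and $C$ independent of $\rho$.

The first inequality forces an exit from the region almost surely. It also gives $\mathbb E|p'|^s\ge\exp(s)|p|^s$. So for a suitable $C'$, the quantity $(|q|/|p|)^s-C'|p|^s$, stopped at the exit, is a bounded supermartingale.

Start from $q=0$. Optional stopping bounds the probability of exiting with $|q|>|p|$ by $O(\rho^s)$, which is at most $\frac12$ for small $\rho$. Thus $|p|$ exceeds $\rho$ with probability at least $\frac12$, however small its nonzero initial value. ∎

### D.2 Proof of Theorem 5.1

Follow App. C.2 with $\kappa=1$, $\epsilon=\frac12$ and $\tau_\beta=1/\beta$ for $\beta\le N$. Take $\lambda_\beta=-1$ for $\beta\in S$ and $\lambda_\beta=1$ otherwise. This fixes the reservoir, $n$, $t$ and the noise matrices $B_1,\dots,B_m$. Leave $z$ unspecified, and use the dataset

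$$
X_k^\pm=\eta A(z)\pm\sqrt m\,B_k,\qquad k\in[m].
$$

An SGD step on (5) has linear part $I+\eta^2A(z)+\eta\bar B$. Here $\bar B$ is the average of $\beta$ independent uniform draws from the matrices $\pm\sqrt mB_k$. It is bounded and centered, with

$$
\mathbb E[\bar B\otimes\bar B]=\beta^{-1}\sum_kB_k\otimes B_k .
$$

The jumps vanish as $\eta\to0$, and their first two moments, divided by $\eta^2$, converge to the coefficients of (1) with $\tau=1/\beta$. By the diffusion approximation theorem [19, Ch. 7], the product of $\lfloor t/\eta^2\rfloor$ such matrices converges in law to $\Phi_t$. This also holds along convergent sequences of couplings $z$. Second moments are uniformly bounded, so moments of order $\frac12$ converge.

By compactness in $z$ and in unit vectors $v$, inequality (4) without its prefactor $\frac12$ holds for these products when $\eta$ is small, with $t$ replaced by $\eta^2\lfloor t/\eta^2\rfloor$.

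Let $\Lambda_\beta(z)$ now denote $\eta^{-2}$ times the discrete exponent. It is subharmonic, because the products are polynomials in $z$. It satisfies the first bound in (13) by the preceding paragraph. It satisfies the second for small $\eta$, because $\Lambda_\beta(0)\ge\eta^{-2}\log(1+\eta^2)$.

The argument following (13) now supplies a real $z\in[\frac12,1]$ with $|\Lambda_\beta(z)-\lambda_\beta|<\frac12$ for every $\beta\le N$. The linear parts are symmetric, and they are invertible for small $\eta$. Lemma D.1 gives property 3.

Finally, $X_k^\pm e=\eta Ae$ for every sample. Thus $\nabla\ell(xe;X)=(\eta x^2-1)\,x\,\eta Ae$ does not depend on the sample, which is property 2. Property 1 follows from $e^\top X_k^\pm e=\eta$ and $\nabla^2\mathcal L(0)=-\eta A$. ∎

### D.3 Proof of Corollary 5.1

Use the inputs $\tilde X=X_k^\pm+\eta\omega I$, for a constant $\omega$ chosen below, and the per-sample loss

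$$
\tfrac12\big(v^\top\sigma(\tilde Xu)-1\big)^2+\tfrac{\eta\omega}2\big(|u|^2+|v|^2\big).
$$

In the coordinates $u+v$ and $u-v$, the linear part of an SGD step is block diagonal, with blocks

$$
M_+=I+\eta^2A+\eta\bar B,\qquad M_-=I-\eta^2(A+2\omega I)-\eta\bar B .
$$

The first block is the one in App. D.2. For the second,

$$
\mathbb EM_-^2=I-\eta^2\Big(2A+4\omega I-\beta^{-1}\sum_kB_k^2\Big)+O(\eta^4).
$$

Fix $\omega$ so large that the bracket dominates $I$ for all $z\in[\frac12,1]$ and all $\beta$. For small $\eta$, the second block then contracts in mean square and has a negative exponent. Lemma D.1 gives the claim about batch sizes.

The Hessian at the origin has blocks $-\eta A$ and $\eta(A+2\omega I)$. It therefore has index one, with negative curvature along the line $u=v=xe$.

On that line, $\tilde Xu$ is the same for all samples. Since $e$ is a coordinate vector, $\tilde X^\top(\sigma'(\tilde Xu)\odot v)$ is a sample-independent multiple of $\tilde Xe$, which is itself the same for all samples. Hence all per-sample gradients agree on the line. ∎
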